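# The Pass Complexity of Non-Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider monotone maximization on the integer lattice with a cardinality constraint $k$, where $n$ items arrive in a stream and the objective has DR ratio at least $\gamma$ and weak DR ratio at least $\beta$. For fixed $0<\gamma\le\beta<1$, we ask how many passes a randomized algorithm with $k\,\mathrm{polylog}(nk)$ bits needs for a given expected approximation ratio, in the worst case over $k$. There are two sharp thresholds. Every fixed ratio below $1-\mathrm e^{-\gamma}$ takes $O(1)$ passes. Every fixed ratio strictly between $1-\mathrm e^{-\gamma}$ and $1-\mathrm e^{-\beta}$ takes $\Theta(\log n/\log\log n)$ passes. Every fixed ratio above $1-\mathrm e^{-\beta}$ takes at least $n/\mathrm{polylog}\,n$ passes. For a ratio $\rho$ with $16\gamma\le\rho\le0.99(1-\mathrm e^{-\beta})$, the coefficient of $\log n/\log\log n$ is $\Theta(\rho/\gamma)$. The same method gives a randomized offline algorithm whose ratio approaches $1-\mathrm e^{-\beta}$ with a number of queries polynomial in $n$ and $\log k$, without any assumption on the DR ratio.

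**Key words:** integer lattice; non-submodular; streaming algorithm; pass complexity; communication complexity

## 1 Introduction

Monotone submodular maximization with a cardinality constraint is well understood. The greedy algorithm has ratio $1-1/\mathrm e$ [1], and Soma and Yoshida [2] came arbitrarily close to this ratio in polynomial time on the integer lattice. In a stream, one pass gives $1/2-\varepsilon$ [3], which is optimal [4]. With $O(1/\varepsilon)$ passes one obtains $1-1/\mathrm e-\varepsilon$ [5, 6], while exceeding $1-1/\mathrm e$ in small space requires nearly linearly many passes [5]. Hajiaghayi et al. [7] recently showed that $\Omega(1/\varepsilon)$ passes are needed for $1-1/\mathrm e-\varepsilon$ with small space and polynomially many queries.

Many objectives in feature selection and marketing are not submodular. Their distance from submodularity is usually measured by the diminishing-return (DR) ratio $\gamma$ [8] or by the weak DR ratio $\beta$, also called the submodularity ratio [9]. One always has $\gamma\le\beta$, and the gap can be arbitrarily large. The greedy algorithm has ratio $1-\mathrm e^{-\beta}$ [9], which is optimal for polynomially many queries [10]. However, it needs $k$ passes and about $nk$ queries, which on the lattice is exponential in the encoding length of $k$.

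The faster algorithms pay for their speed through $\gamma$. Kuhnle et al. [11] defined both ratios on the lattice and obtained the worst-case guarantee $1-\mathrm e^{-\gamma\beta}-\varepsilon$ with $\mathrm{poly}(n,\log k)$ queries. Tan et al. [12], extending Wang et al. [13], gave one-pass and two-pass lattice algorithms with stated ratio $\min\{(1-\varepsilon)\gamma/2^{\gamma},\,1-1/(\beta2^{\gamma})\}$. Elenberg et al. [14] showed that a bound on $\beta$ alone gives no constant ratio in one adversarial pass when few items are stored, and they left multiple passes open.

This raises a basic question about the two-parameter class of Ref. [12]: which parameter determines what a streaming algorithm can achieve? We show that each does, in its own range of passes. With $o(\log n/\log\log n)$ passes, a small-space algorithm cannot beat $1-\mathrm e^{-\gamma}$ by any constant, however close the constant $\beta$ is to 1. With $O(\log n/\log\log n)$ passes, it can come arbitrarily close to $1-\mathrm e^{-\beta}$, and $\gamma$ then affects only the resources. This middle range has no counterpart for submodular functions.

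Our algorithm uses three known tools:

- multiplicative weights [15];
- the exponential averaging of gradients of Zhang et al. [16], which Pedramfar and Aggarwal [17] extended to weakly up-concave functions;
- the simulation of several iterations from one pass, as in Ahn and Guha [18].

We add a clipping inequality that combines the two ratios and gives the right dependence on $\gamma$.

Our main lower bound uses round elimination [19, 20]. Chakrabarti and Wirth [21] used a related tree pointer-jumping problem for streaming set cover. The sharp threshold needs a different problem, in which all players but one know each pointer. The outer form of our hard function comes from the query lower bounds in Refs. [10, 22].

### 1.1 Problem

Let $G$ be a set of $n\ge2$ items, $\boldsymbol c\in(\mathbf N^+\cup\{\infty\})^G$ a box, and $D_{\boldsymbol c}=\{\boldsymbol s\in\mathbf N^G:\boldsymbol s\le\boldsymbol c\}$. We write $[D]=\{1,\dots,D\}$, $\chi_e$ for the unit vector of $e$, and $\boldsymbol s(A)=\sum_{e\in A}\boldsymbol s(e)$. Given a monotone $f:D_{\boldsymbol c}\to\mathbf R_+$ with $f(\mathbf 0)=0$ and an integer $k\ge1$, the problem is
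$$\max\{f(\boldsymbol s):\boldsymbol s\in D_{\boldsymbol c},\ \boldsymbol s(G)\le k\}.$$
We denote an optimal solution by $\boldsymbol s^*$ and its value by $OPT$. An algorithm has ratio $\rho$ if its output is always feasible and has expected value at least $\rho\,OPT$.

Each item is a record of $O(\log(nk))$ bits, where the constant may depend on fixed parameters. An oracle computes $f(\boldsymbol s)$ by a fixed rule from the records in the support of $\boldsymbol s$ and their multiplicities. A pass presents all items in an arbitrary fixed order. The *space* of an algorithm is the number of bits it retains between arrivals. The algorithm is *semi-streaming* if its space is $k\log^{O(1)}(nk)$. Arithmetic and sampling within one step are treated as exact.

Our algorithms know $\gamma$ and $\beta$, and they query only feasible vectors supported on items they hold. Our lower bounds hold already for $\boldsymbol c=\mathbf 1$. They allow the algorithm to know the oracle's rule, to compute without limit, and to encode its memory in any way. In the lower bounds, $n$ is an upper bound on the number of items.

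### 1.2 Preliminary

We write $f(\boldsymbol d|\boldsymbol s)=f(\boldsymbol s+\boldsymbol d)-f(\boldsymbol s)$.

**Definition 1** [11] The DR ratio of $f$ is at least $\gamma$ if $\gamma f(\chi_e|\boldsymbol t)\le f(\chi_e|\boldsymbol s)$ whenever $\boldsymbol s\le\boldsymbol t$ and $\boldsymbol t+\chi_e\in D_{\boldsymbol c}$.

**Definition 2** [11] The weak DR ratio of $f$ is at least $\beta$ if, for all $\boldsymbol s,\boldsymbol d\in\mathbf N^G$ with $\boldsymbol s+\boldsymbol d\in D_{\boldsymbol c}$,
$$\beta f(\boldsymbol d|\boldsymbol s)\le\sum_{e:\,\boldsymbol d(e)>0}\boldsymbol d(e)f(\chi_e|\boldsymbol s).$$

Let $\mathcal F^{\gamma,\beta}$ be the class of instances satisfying both definitions. As in Ref. [12], the conditions concern the set $G$ of items that occur in the stream. By telescoping, Definition 1 implies Definition 2 with $\beta=\gamma$, so we assume $\gamma\le\beta$.

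**Remark 1** In the algorithms we extend $f$ to $\mathbf N^G$ by $f(\boldsymbol s)=f(\boldsymbol s\wedge\boldsymbol c)$, where $\wedge$ is the coordinatewise minimum, and we truncate the output by $\boldsymbol c$. Definition 1 is preserved because a saturated coordinate has marginal gain zero. Definition 2 is preserved because $(\boldsymbol s+\boldsymbol d)\wedge\boldsymbol c-\boldsymbol s\wedge\boldsymbol c\le\boldsymbol d$. We may therefore ignore the box.

**Remark 2** Let $m=\max_ef(\chi_e)$. Then $m\le OPT\le km/\beta$, and we may assume $m>0$. Hence one of the *guesses* $v=2^im$, $0\le i\le\lceil\log_2(k/\beta)\rceil$, satisfies
$$OPT\le v\le2\,OPT.\tag{1}$$
Each algorithm finds $m$ and $n$ in a first pass, runs all guesses in parallel, and returns the best result. We analyze a guess satisfying Formula (1).

Section 2 presents the algorithms and then the lower bounds. Section 3 concludes the paper.

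## 2 Main Result

The following theorem is proved in Section 2.6 from the results of the other subsections.

**Theorem 1** Fix $0<\gamma\le\beta<1$ and $\rho\in(0,1)$. Consider randomized semi-streaming algorithms with ratio $\rho$ on $\mathcal F^{\gamma,\beta}$, and count passes in the worst case over $k$ and over instances with at most $n$ items.

(a) If $\rho<1-\mathrm e^{-\gamma}$, then $O(1)$ passes suffice.

(b) If $1-\mathrm e^{-\gamma}<\rho<1-\mathrm e^{-\beta}$, then $\Theta(\log n/\log\log n)$ passes are necessary and sufficient.

(c) If $\rho>1-\mathrm e^{-\beta}$, then $n/\log^{O(1)}n$ passes are necessary.

Moreover, if $16\gamma\le\rho\le0.99(1-\mathrm e^{-\beta})$, the bound in (b) is
$$\Theta\Big(\frac\rho\gamma\cdot\frac{\log n}{\log\log n}\Big).$$
For sufficiently large $n$, the constants in this last bound depend only on the exponent of the logarithm in the space bound.

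### 2.1 Constant-pass streaming algorithm

This subsection contains the standard threshold argument [5, 6], combined with the binary search of Refs. [11, 12]. We include it because Algorithm 1 is needed again later.

**Algorithm 1 Threshold pass**

**Input:** a vector $\boldsymbol s$ with $\boldsymbol s(G)\le k$, and $\tau>0$. **Output:** the updated vector $\boldsymbol s$.

For each arriving item $e$:

1. Call an integer $\alpha\ge0$ *good* if $f(\alpha\chi_e|\boldsymbol s)\ge\alpha\tau$. Note that 0 is good.
2. If $k-\boldsymbol s(G)$ is good, take it as $\alpha$. Otherwise bisect $[0,k-\boldsymbol s(G)]$, keeping a good left end and a right end that is not good, until the ends are $\alpha$ and $\alpha+1$.
3. Set $\boldsymbol s\leftarrow\boldsymbol s+\alpha\chi_e$.

**Lemma 1** Let $\gamma>0$. If Algorithm 1 ends with $\boldsymbol s(G)<k$, then $f(\chi_e|\boldsymbol z)\le\tau/\gamma$ for all $e\in G$ and all $\boldsymbol z\ge\boldsymbol s$.

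**Proof** The budget is never exhausted, so for every item $e$ the number $\alpha$ is good and $\alpha+1$ is not. Subtracting the two inequalities shows that the marginal gain of $e$ is below $\tau$ just after $e$ is processed. Definition 1 gives the claim. ■

**Proposition 1** For $\gamma>0$ and $\varepsilon\in(0,1)$, a deterministic semi-streaming algorithm has ratio $1-\mathrm e^{-(1-\varepsilon)\gamma}$ on $\mathcal F^{\gamma,\beta}$ with $O(1/\varepsilon)$ passes.

**Proof** Start from $\mathbf 0$ and apply Algorithm 1 successively with $\tau_j=(1-\varepsilon)^j\gamma v/k$, for $j=0,\dots,J=\lceil2/\varepsilon\rceil$. Let $\Delta=OPT-f(\boldsymbol s)$ for the current vector $\boldsymbol s$.

Whenever units are about to be added in pass $j$, we have $\Delta\le k\tau_j/((1-\varepsilon)\gamma)$. For $j=0$ this follows from Formula (1). For $j\ge1$ it follows from $\Delta\le f(\boldsymbol s^*|\boldsymbol s)$ and Lemma 1. Adding $\alpha$ units therefore multiplies $\Delta$ by at most $\mathrm e^{-(1-\varepsilon)\gamma\alpha/k}$.

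This proves the claim if the budget is exhausted. Otherwise, Lemma 1 gives $\Delta\le(1-\varepsilon)^Jv\le2\mathrm e^{-2}OPT\le\mathrm e^{-1}OPT$ at the end. ■

### 2.2 Logarithmic-pass streaming algorithm

The threshold algorithm tests different items against different vectors, while Definition 2 concerns marginal gains at one common vector. We therefore use a single threshold pass, only to bound the marginal gains. We then learn a distribution on the items by testing all of them against common random vectors.

The speed of learning depends on the range of the gains. The next lemma shows that gains bounded by $W$ can be clipped at the smaller value $\beta W$ at no cost.

**Lemma 2** Suppose $f(\chi_e|\boldsymbol z')\le W$ for all $e$ and all $\boldsymbol z'\ge\boldsymbol z$. Then
$$\sum_e\boldsymbol s^*(e)\min\{f(\chi_e|\boldsymbol z),\beta W\}\ge\beta\,(OPT-f(\boldsymbol z)).$$

**Proof** Write $\boldsymbol s^*=\boldsymbol d+\boldsymbol d'$, where $\boldsymbol d$ is the restriction of $\boldsymbol s^*$ to the items with $f(\chi_e|\boldsymbol z)\le\beta W$. By monotonicity, Definition 2, and the hypothesis,
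$$OPT-f(\boldsymbol z)\le f(\boldsymbol d|\boldsymbol z)+f(\boldsymbol d'|\boldsymbol z+\boldsymbol d)\le\frac1\beta\sum_e\boldsymbol d(e)f(\chi_e|\boldsymbol z)+W\boldsymbol d'(G).$$
Multiplying by $\beta$ gives the claim. ■

We first describe the learning procedure without regard to space. Put $q=1-\beta/k$, with the convention $0^0=1$.

**Algorithm 2 Reweighting**

**Input:** $h\in[k]$, a distribution of start vectors $\boldsymbol b$ with $\boldsymbol b(G)\le k-h$, a clipping level $U>0$, $T\in\mathbf N^+$, and $\varepsilon\in(0,1/4]$. **Output:** the best of $\boldsymbol z_{1,h},\dots,\boldsymbol z_{T,h}$.

Set $\omega_1(e)=1$ for all $e$. In round $t=1,\dots,T$:

1. Draw a fresh start vector $\boldsymbol b$.
2. Draw $e_1,\dots,e_h$ independently from $y_t=\omega_t/\omega_t(G)$. Put $\boldsymbol z_{t,i}=\boldsymbol b+\chi_{e_1}+\dots+\chi_{e_i}$ for $0\le i\le h$.
3. Independently draw $I_t\in\{0,\dots,h-1\}$ with $\Pr[I_t=i]$ proportional to $\nu_i=q^{h-1-i}$.
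4. Define $g_t(e)=\min\{f(\chi_e|\boldsymbol z_{t,I_t})/U,\,1\}$ and $\omega_{t+1}(e)=\omega_t(e)(1+\varepsilon)^{g_t(e)}$.

**Lemma 3** Let $V\ge0$. Suppose that every $\boldsymbol x\in\mathbf N^G$ with $\boldsymbol x(G)<h$ satisfies
$$\mathbb E_{\boldsymbol b}\sum_e\boldsymbol s^*(e)\min\{f(\chi_e|\boldsymbol b+\boldsymbol x),U\}\ge\beta\big(V-\mathbb E_{\boldsymbol b}f(\boldsymbol b+\boldsymbol x)\big).\tag{2}$$
Then the output of Algorithm 2 has expected value at least
$$V-q^h\big(V-\mathbb Ef(\boldsymbol b)\big)-\frac{\varepsilon\beta V}2-\frac{kU\ln n}{\varepsilon T}.\tag{3}$$

**Proof** For $g\in[0,1]$ we have $(1+\varepsilon)^g\le1+\varepsilon g$. Hence, for each item $e$,
$$(1+\varepsilon)^{\sum_tg_t(e)}\le\omega_{T+1}(G)\le n\exp\Big(\varepsilon\sum_t\langle y_t,g_t\rangle\Big).$$
Since $\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon/2)$, $g_t\ge0$, and $\boldsymbol s^*(G)\le k$, we obtain
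$$\sum_t\langle y_t,g_t\rangle\ge\Big(1-\frac\varepsilon2\Big)\sum_t\langle\boldsymbol s^*/k,g_t\rangle-\frac{\ln n}\varepsilon.\tag{4}$$

Put $\varphi_i=\frac1T\sum_t\mathbb Ef(\boldsymbol z_{t,i})$ and $A=\sum_{i<h}\nu_i\le k$. Given the earlier rounds and $\boldsymbol z_{t,i}$, the item $e_{i+1}$ has law $y_t$. Clipping only decreases a gain, so
$$\frac{AU}T\sum_t\mathbb E\langle y_t,g_t\rangle\le\sum_{i<h}\nu_i(\varphi_{i+1}-\varphi_i).$$
The start vector of a round is independent of the items drawn in that round. Formula (2) therefore gives
$$\frac{AU}T\sum_t\mathbb E\langle\boldsymbol s^*/k,g_t\rangle\ge Q:=\frac\beta k\sum_{i<h}\nu_i(V-\varphi_i).$$
We have $Q\le\beta V$, so $(1-\varepsilon/2)Q\ge Q-\varepsilon\beta V/2$. Substituting into Formula (4) and rearranging yields
$$\sum_{i<h}\nu_i(\varphi_{i+1}-q\varphi_i)\ge\frac{\beta A}kV-\frac{\varepsilon\beta V}2-\frac{kU\ln n}{\varepsilon T}.$$
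The left side telescopes to $\varphi_h-q^h\varphi_0$. Also, $\beta A/k=1-q^h$ and $\varphi_0=\mathbb Ef(\boldsymbol b)$. The expected value of the output is at least $\varphi_h$, which proves the lemma. ■

**Algorithm 3 Multi-pass streaming algorithm**

**Input:** a guess $v$, $\varepsilon\in(0,1/4]$, and $R\ge2$. **Output:** a feasible vector.

1. Run Algorithm 1 from $\mathbf 0$ with $\tau=\beta v/k$, and call the result $\boldsymbol b$. If $\boldsymbol b(G)=k$, return $\boldsymbol b$.
2. Set $h=k-\boldsymbol b(G)$, $U=\beta\tau/\gamma$, $T=\lceil4\beta\ln n/(\gamma\varepsilon^2)\rceil$, and $P=\lceil4R(k+4\ln\frac{2T}{\varepsilon\beta})\rceil$.
3. Run Algorithm 2 with the fixed start vector $\boldsymbol b$, in blocks of $\lceil\varepsilon^{-1}\ln R\rceil$ rounds (the last may be shorter), and return its output. Each block is implemented as follows.
   - Let $\omega$ be the weights at the start of the block, and put $\hat\omega(e)=\lceil\omega(e)\rceil$. In one pass, draw for each round of the block a pool of $P$ independent items, with probabilities proportional to $\hat\omega$.
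   - In round $t$, accept each entry $e$ of its pool independently with probability $\omega_t(e)/(R\hat\omega(e))$. Use the first $h$ accepted entries as $e_1,\dots,e_h$. If there are fewer than $h$, stop and return $\boldsymbol b$.

**Theorem 2** Let $0<\gamma\le\beta\le1$, $\varepsilon\in(0,1/4]$, and $R\ge2$. Algorithm 3, run for all guesses, has ratio $(1-3\varepsilon)(1-\mathrm e^{-\beta})$ on $\mathcal F^{\gamma,\beta}$. It makes
$$O\Big(1+\frac\beta{\gamma\varepsilon}\cdot\frac{\log n}{\log R}\Big)$$
passes. It uses $kR\cdot\mathrm{poly}(\log(nk),1/\gamma,1/\varepsilon)$ bits and $n\cdot\mathrm{poly}(\log(nk),1/\gamma,1/\varepsilon)$ queries.

**Proof** Every added unit gains at least $\tau$ on average, so $f(\boldsymbol b)\ge\beta\boldsymbol b(G)OPT/k$. If $\boldsymbol b(G)=k$, this is at least $(1-\mathrm e^{-\beta})OPT$. Assume from now on that $\boldsymbol b(G)<k$.

*(1) The ratio with unlimited pools.* Fewer than $\varepsilon^{-1}\ln R$ updates precede any round within its block, so $\omega\le\omega_t\le R\omega$. Since $\omega\ge1$, we also have $\omega\le\hat\omega\le2\omega$. Every acceptance probability thus lies in $[1/(2R),1]$. If the pools were infinite, the accepted entries would be independent with law $y_t$, given the earlier rounds. We would then run Algorithm 2 exactly.

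Lemmas 1 and 2, with $W=\tau/\gamma$, give Formula (2) for $V=OPT$. Bernoulli's inequality gives
$$OPT-f(\boldsymbol b)\le(1-\beta\boldsymbol b(G)/k)\,OPT\le q^{\boldsymbol b(G)}OPT.$$
Since $kU\le2\beta^2OPT/\gamma$, the last term of Formula (3) is at most $\varepsilon\beta\,OPT/2$ in absolute value. The expected value is therefore at least $(1-q^k-\varepsilon\beta)OPT$.

*(2) Finite pools.* Given the earlier rounds, the number of accepted entries in a pool is binomial with mean at least $2k+8\ln\frac{2T}{\varepsilon\beta}$. By the Chernoff bound, it is below half its mean with probability at most $\varepsilon\beta/(2T)$. The finite and infinite processes thus agree except with probability at most $\varepsilon\beta/2$. All outputs have value in $[0,OPT]$, so the ratio is at least
$$1-\mathrm e^{-\beta}-\tfrac32\varepsilon\beta\ge(1-3\varepsilon)(1-\mathrm e^{-\beta}),$$
where we used $1-\mathrm e^{-\beta}\ge\beta/2$.

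*(3) Resources.* There are at most $3+\varepsilon T/\ln R$ passes. We do not store the weights. The weight of an item is recomputed with $O(T)$ queries from the stored vectors $\boldsymbol z_{t,I_t}$.

The pools are filled by reservoir sampling: an arriving item $e$ replaces each entry independently with probability $\hat\omega(e)$ divided by the running total of $\hat\omega$. This total is an integer of $O(T+\log n)$ bits. The numbers $\tau$ and $U$ are recomputed from a stored item attaining $m$.

For each guess we therefore retain $O(TP)$ records and a few integers. We make $O(T+\log k)$ queries per item and pass, including the queries on distinct pool items. There are $O(\log(2k/\beta))$ guesses. ■

### 2.3 Offline algorithm without the DR ratio

Algorithm 3 uses the DR ratio only to bound marginal gains. Offline, a random start vector serves the same purpose. This removes $\gamma$ from the guarantee $1-\mathrm e^{-\gamma\beta}-\varepsilon$ of Ref. [11], at the price of randomization and a larger polynomial in $n$.

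**Theorem 3** Let $\beta\in(0,1]$ and $\varepsilon\in(0,1/4]$. A randomized offline algorithm has ratio $(1-4\varepsilon)(1-\mathrm e^{-\beta})$ on $\mathcal F^{0,\beta}$ and makes $O(\beta^{-1}\varepsilon^{-4}n^3\log n\,\log(2k/\beta))$ queries.

**Proof** Put $K=\lfloor\varepsilon k/n\rfloor+1$. For each guess $v$, run Algorithm 2 with $\boldsymbol b$ uniform on $\{0,\dots,K-1\}^G$ and
$$h=k-n(K-1)\ge(1-\varepsilon)k,\qquad U=\frac{n^2v}{\varepsilon^2k},\qquad T=\Big\lceil\frac{4n^2\ln n}{\beta\varepsilon^4}\Big\rceil.$$
A round takes $O(n)$ queries, which gives the query bound.

Fix $\boldsymbol x$ with $\boldsymbol x(G)<h$, an item $e$, and all coordinates of $\boldsymbol b$ except $\boldsymbol b(e)$. The $K$ possible values of $f(\chi_e|\boldsymbol b+\boldsymbol x)$ are nonnegative. Their sum telescopes and is at most the value of a feasible vector. By Markov's inequality,
$$\Pr[f(\chi_e|\boldsymbol b+\boldsymbol x)>U]\le\frac{OPT}{KU}\le\frac\varepsilon n.$$

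So with probability at least $1-\varepsilon$ no gain is clipped. In that case, Definition 2 bounds the sum in Formula (2) from below by $\beta(OPT-f(\boldsymbol b+\boldsymbol x))$. In the other case the sum is still nonnegative. Hence Formula (2) holds with $V=(1-\varepsilon)OPT$.

By Lemma 3, the expected value is at least $(1-q^h)V-\varepsilon\beta\,OPT$. The claim follows from $1-q^h\ge1-\mathrm e^{-(1-\varepsilon)\beta}\ge(1-\varepsilon)(1-\mathrm e^{-\beta})$ and $\beta\le2(1-\mathrm e^{-\beta})$. ■

### 2.4 Lower bound above $1-\mathrm e^{-\gamma}$

The usual hard functions hide the optimal items by giving them small marginal gains. A weak DR ratio close to 1 forbids this. In our instances most optimal items have a large gain, but so do many decoys, and each pass eliminates only one layer of decoys.

We begin with two facts about smooth functions.

**Lemma 4** Let $F:[0,1]^G\to\mathbf R$ be smooth and nondecreasing, with $F(\mathbf 0)=0$. Suppose that the following hold within the cube:

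(A) $\partial_eF(\boldsymbol z)\ge\gamma\,\partial_eF(\boldsymbol z')$ whenever $\boldsymbol z\le\boldsymbol z'$;

(B) $F$ is concave along every nonnegative direction;

(C) $\partial_eF(\boldsymbol z+t\chi_e)\ge\beta\,\partial_eF(\boldsymbol z)$ for $t\in[0,1]$.

Then the restriction $f$ of $F$ to $\{0,1\}^G$ belongs to $\mathcal F^{\gamma,\beta}$.

**Proof** Integrating (A) over a unit step gives Definition 1. By (B) and the integral of (C),
$$f(\boldsymbol d|\boldsymbol s)\le\sum_{e:\,\boldsymbol d(e)=1}\partial_eF(\boldsymbol s)\le\frac1\beta\sum_{e:\,\boldsymbol d(e)=1}f(\chi_e|\boldsymbol s).\qquad■$$

Let $\mathcal R$ be a finite set of *rows*, with coefficients $a_r(e)\in[0,\Lambda]$, and let $\mu>0$. Define
$$\ell_r(\boldsymbol z)=\frac1k\sum_ea_r(e)\boldsymbol z(e),\qquad Y(\boldsymbol z)=-\frac1\mu\ln\Big(\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\mathrm e^{-\mu\ell_r(\boldsymbol z)}\Big).\tag{5}$$
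Let $\pi(\boldsymbol z)$ be the distribution on rows with $\pi_r$ proportional to $\mathrm e^{-\mu\ell_r(\boldsymbol z)}$, and put $\lambda_e=k\,\partial_eY$.

**Lemma 5** The function $Y$ is concave, $Y(\mathbf 0)=0$, and
$$\min_r\ell_r\le Y\le\min_r\ell_r+\mu^{-1}\ln|\mathcal R|.$$
Moreover, $\lambda_e=\sum_r\pi_ra_r(e)\in[0,\Lambda]$, and $\lambda_e(\boldsymbol z+t\chi_e)\ge(1-\mu\Lambda/k)\lambda_e(\boldsymbol z)$ for $t\in[0,1]$.

**Proof** Concavity follows from the convexity of log-sum-exp. The average in Formula (5) lies between its largest term divided by $|\mathcal R|$ and its largest term, which gives the two bounds. Differentiation gives the formula for $\lambda_e$. A step $t\chi_e$ multiplies each $\mathrm e^{-\mu\ell_r}$ by a factor in $[\mathrm e^{-\mu\Lambda/k},1]$, so it multiplies each $\pi_r$ by at least $1-\mu\Lambda/k$. ■

Next we define a communication game with $w$ players, an alphabet $[D]$, and levels $1,\dots,H$, where $H=pw$. Player $j\in[w]$ is *blind* at level $t$ if $t\equiv j\pmod w$.

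A random instance on levels $t,\dots,H$ consists of a hidden string $u^*\in[D]^{H-t+1}$ and a set of strings $X_j$ for each player $j$. For $t=H+1$, the hidden string is empty and each $X_j$ contains only the empty string. For $t\le H$, draw an instance $(u',X_1',\dots,X_w')$ on levels $t+1,\dots,H$ and an independent uniform symbol $a\in[D]$. Put $u^*=au'$, and define the sets as follows.

- If $j$ is not blind at level $t$, then $X_j=\{au:u\in X_j'\}$.
- If $j$ is blind at level $t$, put $W_a=X_j'$. For $b\ne a$, let $W_b$ be fresh independent samples from the marginal law of $X_j'$. Then $X_j=\{bu:b\in[D],\,u\in W_b\}$.

By induction, an instance on all $H$ levels has these properties:

(P1) Each $X_j$ contains $u^*$ and has exactly $D^p$ strings.

(P2) If $u\in X_j\setminus\{u^*\}$, then $j$ is blind at the first level where $u$ and $u^*$ differ.

Player $j$ sees only $X_j$ and a common blackboard. There is one turn for each level, in increasing order, and it belongs to the player who is blind at that level. In every turn but the last, the player writes $S$ bits. In the last turn, the player outputs a list of at most $k$ strings.

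**Lemma 6** For every randomized protocol, the list contains $u^*$ with probability at most $k/D+H\sqrt{S/D}$.

**Proof** We prove the bound $k/D+(H-t)\sqrt{S/D}$ for the game on levels $t,\dots,H$, by downward induction on $t$. For $t=H$, the only player who acts has the constant input $[D]$, so the bound is $k/D$.

Let $t<H$. By averaging, we may assume that the protocol is deterministic. Let $j$ be blind at level $t$. The first message $M$ is a function of $W=(W_1,\dots,W_D)$. These sets are independent and identically distributed, and $W$ is independent of $a$. Hence $\sum_bI(M;W_b)\le I(M;W)\le S$. By the inequalities of Pinsker and Jensen,
$$\frac1D\sum_b\mathbb E_{W_b}\,d_{\rm TV}\big(\mathrm{law}(M\mid W_b),\,\mathrm{law}(M)\big)\le\sqrt{S/D}.\tag{6}$$

We construct a protocol for an instance $\mathcal I'=(u',X_1',\dots,X_w')$ on levels $t+1,\dots,H$.

1. The players publicly draw a uniform $a$ and an independent message $\tilde M$ from the law of $M$.
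2. Each player other than $j$ prefixes $a$ to all of their strings.
3. Player $j$ privately samples $W$ conditioned on $W_a=X_j'$ and $M=\tilde M$. If this event has probability zero, the choice is arbitrary.
4. The players continue the given protocol as if its first message were $\tilde M$. They delete the first symbol of every output string.

Compare the joint law of $a$, $\mathcal I'$, the first message, and $W$ in the original and simulated games. The pair $(a,\mathcal I')$ has the same law in both. Given this pair, the message has law $\mathrm{law}(M\mid W_a=X_j')$ in the original game and $\mathrm{law}(M)$ in the simulation. Given also a message that is possible in the original game, $W$ has the same law in both, because the sets $W_b$ with $b\neq a$ were drawn independently of $\mathcal I'$.

The total variation distance between the two joint laws is therefore the left side of Formula (6). The success probability drops by at most $\sqrt{S/D}$, which completes the induction. ■

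We now turn the game into a maximization instance. Fix $0<\gamma\le\beta<1$ and $0<\varepsilon\le\mathrm e^{-\gamma}$, and put
$$\delta=\min\{\varepsilon/4,\,1-\gamma\},\qquad\theta=\frac\gamma{1-\delta}\le1,\qquad w=\lceil2/\delta^2\rceil,$$
$$\sigma=\frac{\theta\delta^2}2,\qquad\mu=\frac2{\delta^2}\Big(w\ln n+\ln\frac1\sigma\Big).$$
Let $k$ be a multiple of $w$ with $2\mu/(1-\beta)\le k\le n$, and let $D=\lfloor(n/k)^{1/p}\rfloor$.

The items are the triples $(j,u,i)$ with $j\in[w]$, $u\in X_j$, and $i\in[k/w]$. There are $kD^p\le n$ of them, and each has $O(w\log n)$ bits. Let $O$ be the set of the $k$ items with $u=u^*$.

The rows are $\mathcal R=[D]^H$, so $|\mathcal R|\le n^w$. For $e=(j,u,i)$, put
$$a_r(e)=\begin{cases}1-\delta,&u=r;\\0,&u\ne r\text{ and }j\text{ is blind at the first level where }u\text{ and }r\text{ differ};\\1,&\text{otherwise}.\end{cases}$$
With $Y$ as in Formula (5), define
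$$x(\boldsymbol z)=\boldsymbol z(G)/k-Y(\boldsymbol z),\qquad F(\boldsymbol z)=1-\mathrm e^{-\theta x(\boldsymbol z)}(1-Y(\boldsymbol z)).\tag{7}$$
This rule uses only the records in the support of $\boldsymbol z$. In particular, evaluating it requires no knowledge of $u^*$.

**Lemma 7** The restriction $f$ of $F$ to $\{0,1\}^G$ belongs to $\mathcal F^{\gamma,\beta}$, and $1-\delta\le OPT\le1$. Every feasible $\boldsymbol s$ with $\boldsymbol s(O)=0$ satisfies $f(\boldsymbol s)\le1-\mathrm e^{-\gamma}+2\delta$.

**Proof** Put $y=\boldsymbol z(O)/k\in[0,1]$. By (P2), the row $u^*$ gives coefficient zero to every item outside $O$. Any other row gives coefficient one to all items of $O$, except the $k/w$ items of a single player. Thus
$$\ell_{u^*}=(1-\delta)y,\qquad\ell_r\ge y-1/w\quad(r\ne u^*).\tag{8}$$
By Lemma 5,
$$0\le Y\le(1-\delta)y+\delta^2/2\le1-\delta/2.\tag{9}$$

Since $\lambda_e\in[0,1]$, both $Y$ and $x$ are nondecreasing, and both vanish at $\mathbf 0$. Put $\psi=\theta(1-Y)\in[\theta\delta/2,1]$. Then
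$$k\,\partial_eF=\mathrm e^{-\theta x}B_e,\qquad B_e=\psi+\lambda_e-\psi\lambda_e\in[\psi,1].$$
The quantity $B_e$ is nondecreasing in both $\psi$ and $\lambda_e$, and it is 1-Lipschitz in $\lambda_e$. The function $F$ is nondecreasing and $F(\mathbf 0)=0$. We check the three conditions of Lemma 4.

*Condition (A).* Let $\boldsymbol z\le\boldsymbol z'$. Since $x$ is nondecreasing, it suffices to show $B_e(\boldsymbol z)\ge\gamma B_e(\boldsymbol z')$. We consider two cases.

(1) $y(\boldsymbol z)<\delta$. Formula (9) gives $Y(\boldsymbol z)\le\delta$. Hence $B_e(\boldsymbol z)\ge\theta(1-\delta)=\gamma\ge\gamma B_e(\boldsymbol z')$.

(2) $y(\boldsymbol z)\ge\delta$. At both points, Formula (8) gives $\ell_r-\ell_{u^*}\ge\delta^2-1/w\ge\delta^2/2$ for all $r\ne u^*$. So at both points
$$1-\pi_{u^*}\le n^w\mathrm e^{-\mu\delta^2/2}=\sigma.$$
Both values of $\lambda_e$ then lie in the interval of length $\sigma$ that starts at $(1-\sigma)a_{u^*}(e)$. Since $\psi(\boldsymbol z')\le\psi(\boldsymbol z)$ and $\sigma\le\delta B_e(\boldsymbol z)$,
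$$B_e(\boldsymbol z')\le B_e(\boldsymbol z)+\sigma\le(1+\delta)B_e(\boldsymbol z).$$
Finally, $1/(1+\delta)\ge1-\delta\ge\gamma$.

*Condition (B).* Let dots denote derivatives along a nonnegative direction. We have $\dot x\ge0$, $\dot Y\ge0$, and $\ddot x=-\ddot Y\ge0$. Differentiating Formula (7) twice gives
$$\ddot F=-\mathrm e^{-\theta x}\big[\theta\psi\dot x^2+2\theta\dot x\dot Y-(1-\psi)\ddot Y\big]\le0.$$

*Condition (C).* Put $\kappa=1-\mu/k\in[1/2,1]$, and note that $\mu\ge2/\delta$. A step $t\chi_e$ with $t\le1$ increases each of $x$ and $Y$ by at most $1/k$. By Formula (9) and Lemma 5, each of $\mathrm e^{-\theta x}$, $\psi$, and $\lambda_e$ retains at least a fraction $\kappa$ of its value. So does $B_e$, because $\kappa\psi+\kappa\lambda_e-\kappa^2\psi\lambda_e\ge\kappa B_e$. Hence $\partial_eF$ retains at least a fraction $\kappa^2\ge1-2\mu/k\ge\beta$.

It remains to bound the values. Clearly $F\le1$. At the indicator vector of $O$, every $\ell_r$ is at least $1-\delta$, so $F\ge Y\ge1-\delta$. If $\boldsymbol s$ is feasible and $\boldsymbol s(O)=0$, then $x\le1$ and $Y\le\delta^2/2$. Since $\theta-\gamma=\theta\delta\le\delta$,
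$$f(\boldsymbol s)\le1-\mathrm e^{-\theta}+\delta^2/2\le1-\mathrm e^{-\gamma}+2\delta.\qquad■$$

**Theorem 4** Fix $0<\gamma\le\beta<1$ and $0<\varepsilon\le\mathrm e^{-\gamma}$. There are constants $w$ and $C$ such that the following holds for every $p\ge1$ and every multiple $k$ of $w$ with $C\ln n\le k\le n$. If a randomized $p$-pass algorithm with space $S$ has ratio $1-\mathrm e^{-\gamma}+\varepsilon$ on the instances of $\mathcal F^{\gamma,\beta}$ with budget $k$ and at most $n$ items, then
$$S+k\ge\frac{(n/k)^{1/p}}{Cp^2}.$$

**Proof** For large $C$, the condition $k\ge C\ln n$ implies $k\ge2\mu/(1-\beta)$, so the construction applies. The stream lists the items of players $1,\dots,w$ in this order. The players simulate the $p$ passes in $H=pw$ turns by writing the memory state on the blackboard. The last player lists the strings in the output.

By Lemma 7, the expected value of the output is at least
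$$(1-\mathrm e^{-\gamma}+\varepsilon)(1-\delta)\ge1-\mathrm e^{-\gamma}+3\delta,$$
and at most $1-\mathrm e^{-\gamma}+2\delta+\Pr[\text{the output meets }O]$. So the list contains $u^*$ with probability at least $\delta$.

Lemma 6 now gives $\delta\le k/D+pw\sqrt{S/D}$. Hence $k\ge\delta D/2$ or $S\ge\delta^2D/(4w^2p^2)$. The claim follows from $D\ge\frac12(n/k)^{1/p}$. ■

In particular, beating $1-\mathrm e^{-\gamma}$ by a constant in any constant number of passes requires $n^{\Omega(1)}$ space, even for $k=O(\log n)$.

### 2.5 Dependence on the DR ratio

To obtain the factor $\rho/\gamma$, we use two-party pointer chasing. Alice holds $N_A:[D]\to[D]$ and Bob holds $N_B:[D]\to[D]$. Let $N_t=N_A$ for odd $t$ and $N_t=N_B$ for even $t$. Put $u_0=1$ and $u_t=N_t(u_{t-1})$.

We use the following result [23, Corollary 1.3]. If a randomized protocol has at most $H-1$ messages, starts with Alice, and computes the parity of $u_H$ with error at most $1/3$, then it communicates $\Omega(D/H)$ bits.

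Our reduction packs several pointers into each item. This lengthens the path without decreasing the DR ratio.

**Theorem 5** Fix $0<\gamma\le\beta<1$ and $16\gamma\le\rho\le1$. For every sufficiently large $n$, there is a budget $k=\Theta(\log n)$ with the following property. Every randomized $p$-pass algorithm with ratio $\rho$ on the instances of $\mathcal F^{\gamma,\beta}$ with budget $k$ and at most $n$ items has space
$$S=\Omega\Big(\frac{\rho\,(n/k)^{1/(1+32\gamma p/\rho)}}{(p+\rho/\gamma)^2}\Big),$$
where the constant in $\Omega$ is absolute.

**Proof** Put $w=2\lfloor\rho/(16\gamma)\rfloor$, so that $\rho/(16\gamma)\le w\le\rho/(8\gamma)$. Put
$$L=\lfloor2p/w\rfloor+1,\quad H=wL,\quad\mu=\frac{8w\ln n}\rho,\quad k=w\Big\lceil\frac\mu{1-\beta}\Big\rceil,\quad D=\lfloor(n/k)^{1/L}\rfloor.$$
Then $2p<H\le2p+w$. We may assume $D\ge2$, since otherwise the bound is trivial.

*The instance.* An *edge* of layer $t\in[H]$ is a triple $(t,a,N_t(a))$ with $a\in[D]$. Partition the layers into $w$ groups of $L$ layers, so that the layers within each group have the same parity. An item of a group consists of one edge from each of its layers and a copy index in $[k/w]$. There are $kD^L\le n$ items, each described by $O(\log n)$ bits. Alice can generate the items of the groups of odd layers, and Bob can generate the others.

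The rows are the sequences $(r_0,\dots,r_H)$ over $\{0,\dots,D\}$ with $r_0=1$ and $r_H=0$. There are at most $D^{2H}\le n^{2w}$ rows, so $\mu^{-1}\ln|\mathcal R|\le\rho/4$. An edge $(t,a,b)$ *leaves* $r$ if $a=r_{t-1}$ and $b\ne r_t$. Put $a_r(e)=w$ if $e$ contains an edge that leaves $r$, and $a_r(e)=0$ otherwise. With $Y$ as in Formula (5), define
$$F(\boldsymbol z)=\frac\rho4\cdot\frac{\boldsymbol z(G)}k+Y(\boldsymbol z).$$

We have $k\,\partial_eF\in[\rho/4,\,\rho/4+w]$. The ratio of these endpoints is at least $\rho/(8w)\ge\gamma$, which gives (A). The function is concave, which gives (B). Lemma 5 and $\mu w/k\le1-\beta$ give (C). By Lemma 4, the instance belongs to $\mathcal F^{\gamma,\beta}$.

*The gap.* Call $(t,u_{t-1},u_t)$ the path edge of layer $t$. Exactly $k$ items consist only of path edges. Every row $r$ is left by the path edge of the first layer $t$ with $u_t\ne r_t$, and this edge lies in $k/w$ of these items. Selecting all $k$ items makes every $\ell_r$ at least 1, so $OPT\ge1$.

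Conversely, the row $(u_0,\dots,u_{t-1},0,\dots,0)$ is left only by the path edge of layer $t$. A feasible solution that misses some path edge thus has $\min_r\ell_r=0$, and its value is at most $\rho/2\le(\rho/2)OPT$. So the output contains the whole path with probability at least $\rho/2$.

*The protocol.* Alice and Bob simulate $\lceil4/\rho\rceil$ independent copies of the algorithm in parallel, with Alice's items first. With probability at least $1-\mathrm e^{-2}$, some output contains the whole path. Bob then follows its edges from $u_0$ and announces the parity of $u_H$.

This takes $2p\le H-1$ messages and $O(HS/\rho)$ bits. Hence $S=\Omega(\rho D/H^2)$. The claim follows from $L\le1+32\gamma p/\rho$ and $H\le2p+\rho/(8\gamma)$. ■

### 2.6 The second threshold and the proof of Theorem 1

The last ingredient adapts the argument of McGregor and Vu [5] for $\beta=1$. In multi-party disjointness, $k$ players hold sets $A_1,\dots,A_k\subseteq[N]$. Either the sets are pairwise disjoint, or they all share one element and are otherwise pairwise disjoint. Distinguishing the cases with error at most $1/3$ requires $\Omega(N/(k\log k))$ bits on a blackboard [24].

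**Proposition 2** Fix $\beta\in(0,1)$ and $\rho>1-\mathrm e^{-\beta}$. There is a constant budget $k$ for which every randomized $p$-pass algorithm with space $S$ and ratio $\rho$ on $\mathcal F^{\beta,\beta}$ has $pS=\Omega(n)$.

**Proof** Choose $k\ge2$ such that $\xi:=\rho(1-1/k)-(1-q^k)>0$, where $q=1-\beta/k$. Put $N=\lfloor n/k\rfloor$. The items are the pairs $(j,a)$ with $a\in A_j$. For $\boldsymbol s\in\{0,1\}^G\setminus\{\mathbf 0\}$, let $d(\boldsymbol s)+1$ be the largest number of selected items with a common second coordinate, and let $d(\mathbf 0)=0$. Define
$$f(\boldsymbol s)=1-q^{\boldsymbol s(G)-d(\boldsymbol s)}\big(1-d(\boldsymbol s)/k\big).$$

In the disjoint case $d\equiv0$, so $f$ is submodular. In the other case, let $O$ be the $k$ items of the common element, so that $d(\boldsymbol s)=\max\{\boldsymbol s(O)-1,0\}$. Then
$$f(\chi_e|\boldsymbol s)=\frac{q^{\boldsymbol s(G)-d(\boldsymbol s)}}k\cdot\begin{cases}1,&e\in O\text{ and }\boldsymbol s(O)\ge1;\\\beta(1-d(\boldsymbol s)/k),&\text{otherwise}.\end{cases}$$
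Both expressions are nonincreasing in $\boldsymbol s$. As $\boldsymbol s$ grows, an item can move only from the second case to the first, and only from a vector with $d(\boldsymbol s)=0$. So the DR ratio is at least $\beta$.

In this case $OPT\ge1-1/k$, while a feasible solution with $d=0$ has value at most $1-q^k$. Since $f\le1$, the output has $d\ge1$ with probability at least $\xi$. This never happens in the disjoint case. Running $O(1/\xi)$ copies therefore solves disjointness with $O(pkS/\xi)$ bits, and so $pS=\Omega(n)$. ■

**Proof of Theorem 1** Part (a) is Proposition 1 with small $\varepsilon$. Part (c) follows from Proposition 2, because $\mathcal F^{\beta,\beta}\subseteq\mathcal F^{\gamma,\beta}$.

For the upper bound in (b), apply Theorem 2 with small $\varepsilon$ and $R=\max\{2,\ln n\}$. For the lower bound, apply Theorem 4 with $k=\Theta(\log n)$, so that $S+k=\log^{O(1)}n$. If $p\le\log n$, it gives $(n/k)^{1/p}\le\log^{O(1)}n$. Hence $p=\Omega(\log n/\log\log n)$.

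Now let $16\gamma\le\rho\le0.99(1-\mathrm e^{-\beta})$, and keep the same $R$. If $\rho\le\beta/4$, apply Theorem 2 with $4\rho$ in place of $\beta$ and $\varepsilon=1/6$. The ratio is at least $\frac12(1-\mathrm e^{-4\rho})\ge\rho$. If $\rho>\beta/4$, apply it with $\beta$ and $\varepsilon=1/300$. In both cases the number of passes is $O((\rho/\gamma)\log n/\log\log n)$.

Conversely, suppose $p\le(\rho/\gamma)\log n$. For large $n$, Theorem 5 gives
$$(n/k)^{1/(1+32\gamma p/\rho)}\le\log^{O(1)}n,$$
where the exponent on the right depends only on the exponent in the space bound. Hence $p=\Omega((\rho/\gamma)\log n/\log\log n)$. ■

## 3 Conclusion

For fixed $0<\gamma\le\beta<1$, the two ratios play separate roles in semi-streaming maximization on the integer lattice. The supremum of the ratios achievable in a constant number of passes is $1-\mathrm e^{-\gamma}$, and it does not increase with $o(\log n/\log\log n)$ passes. With $O(\log n/\log\log n)$ passes it becomes $1-\mathrm e^{-\beta}$, and it stays there until the number of passes is nearly linear. Offline, the ratio $1-\mathrm e^{-\beta}$ can be approached with $\mathrm{poly}(n,\log k)$ queries even when $\gamma=0$.

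Theorem 1 does not cover the two threshold values themselves. We also leave open whether the upper bound in the middle range can be made deterministic.
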